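# Weighted Envy-Freeness by Lots for Monotone Valuations and Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted envy-freeness up to one item (WEF1) can always be achieved for additive valuations, but a single submodular agent can make it fail by arbitrarily many items. We study a version in which bundles are handed over in *lots*, and agents compare the number of good lots per unit of weight. For arbitrary monotone valuations and positive integer weights $w_1,\dots,w_n$, we compute in polynomial time a complete allocation with $w_i$ lots for agent $i$ such that the lots are envy-free up to one item and all weighted envy in this sense vanishes after removing *two* items, however large the weights are. One item suffices if fewer than $n$ items may be withheld. It suffices with nothing withheld if there are two agents, or if at most one weight exceeds $1$. The number of lots is optimal: for coprime integer weights, no guarantee up to a constant number of items holds with fewer lots, and for incommensurable weights none holds with a bounded number of lots. Whether one item always suffices for complete allocations with $w_i$ lots per agent remains open.

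## 1 Introduction

Envy-freeness up to one item (EF1) owes much of its standing to its generality. The envy cycle elimination algorithm of Lipton et al. [2004] finds an EF1 allocation for all monotone valuations, whether the items are substitutes, complements, or a mixture of the two.

This generality is lost when entitlements differ. Chakraborty et al. [2021] defined weighted EF1 (WEF1) and proved that a picking sequence achieves it for additive valuations. They also found two obstacles to going further. First, envy cycles cannot be eliminated, because a bundle that suits one weight may be far too small for another. Second, the definition itself breaks. Suppose that an agent of weight $1$ counts items, while an agent of weight $2$ has value $1$ for every nonempty bundle. With enough items, no complete allocation is weighted envy-free up to any fixed number of them. Chakraborty et al. therefore asked for suitable notions of weighted envy for non-additive valuations.

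The difficulty is that half the value of a bundle need not be the value of half the bundle. A passing remark in the same paper suggests dividing the bundle instead: an agent of weight $1$ should be content if the bundle of an agent of weight $2$ splits into two parts, neither of which she prefers to her own. We develop this idea for general weights and call the parts *lots*. If agent $i$ stands for $w_i$ like-minded people, such as heirs in one branch of a family, her lots are what these people take home.

The obvious way to produce lots is to make $w_i$ clones of each agent $i$ and find an EF1 allocation among the clones. This loses one item *per clone*. With weights $1$ and $k$ and $2k+1$ identical items, it may give one item to the first agent and $2k$ to the second, and then $k$ items must be removed to eliminate the weighted envy. For additive valuations, the achievement of WEF1 is to reduce this loss to one item *per agent*. We show that a loss of at most two items per agent is attainable for all monotone valuations.

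### 1.1 Our Contributions

In Section 2 we define *lot-weighted envy-freeness up to $c$ items* (LWEF$c$). The notion depends only on the agents' rankings of bundles and on the ratios of their weights. It implies WEF$c$ for additive valuations, and it coincides with EF$c$ when weights are equal and each agent has one lot.

Section 3 contains our main result, a weighted envy cycle elimination algorithm for monotone valuations and integer weights. It gives $w_i$ lots to agent $i$, keeps the lots EF1, and achieves LWEF1 while withholding at most $\max\{h-1,0\}$ items, where $h$ is the number of agents with weight above $1$. Allocating these items yields a complete LWEF2 allocation. The case $h=0$ is the theorem of Lipton et al. In Section 4 we obtain complete LWEF1 allocations for two agents with monotone valuations and any integer weights.

Section 5 shows that the restrictions on the lots and weights are inherent in the notion. For coprime integer weights, $\sum_i w_i$ lots are necessary as well as sufficient. For incommensurable weights, the number of lots must grow linearly with the number of items.

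We fall short in one respect. For three or more agents and $h\ge2$, we prove neither that a complete LWEF1 allocation with $w_i$ lots per agent always exists nor that it can fail to exist.

### 1.2 Related Work

Weighted EF1 has recently been extended to mixtures of goods and chores, still with additive valuations [Lin et al., 2026; Teh, 2026]. Beyond additivity, Chakraborty et al. [2021] handled identical valuations. Montanari et al. [2022] introduced a transfer-based notion for matroid-rank valuations and a marginal notion for submodular valuations. Their results allow real weights and need no lots. However, they do not extend past submodularity, and at equal weights the marginal notion is weaker than EF1. We know of no earlier guarantee for differing monotone valuations that improves on cloning.

Scarlett et al. [2023] combined EF1 for individuals with WEF1 for groups when the members of a group share an additive valuation. For identical additive valuations, they ran a picking sequence on whole bundles. Our main theorem gives a monotone counterpart of their guarantee, at the price of a second item or a few withheld items. Weighted stochastic dominance, on which our definition is modeled, appears for fractional allocations of single items in Hoefer et al. [2022].

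Our algorithm builds on several known ideas. The order on lots is the picking sequence of Chakraborty et al. [2021]. Cycles through several unenvied bundles, and minimal envied subsets, come from Chaudhury et al. [2021]. Bu et al. [2023] used these to obtain partial EF1 allocations in which one class of agents does not envy another. Ghosal et al. [2023] used the fact that agents with a common valuation contribute only one source to the envy graph. What we add is a cycle elimination rule that preserves an entire picking sequence, together with the link from that invariant to weighted envy.

## 2 Preliminaries

There are $n$ agents and a set $O$ of $m$ items. Agent $i$ has a weight $w_i>0$ and a valuation $v_i:2^O\to\mathbb R_{\ge0}$ that is monotone and satisfies $v_i(\emptyset)=0$. Our algorithms only ask agents to compare two bundles, and we count each comparison as one step. Disjoint bundles $A_1,\dots,A_n$ are *WEF$c$* if for all $i\neq j$ there is $S\subseteq A_j$ with $|S|\le c$ and
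$$\frac{v_i(A_i)}{w_i}\ge \frac{v_i(A_j\setminus S)}{w_j}.$$
For equal weights this is *EF$c$*.

A *lot allocation* $\mathcal L$ gives each agent $i$ a finite list $\mathcal L_i$ of bundles, called *lots*. All lots are pairwise disjoint, and lots may be empty. We write $A_i$ for the union of the lots in $\mathcal L_i$. Items in no lot are *withheld*, and $\mathcal L$ is *complete* if there are none.

For a list $\mathcal K$ and $\tau>0$, let $\#_i(\mathcal K,\tau)$ be the number of lots $L$ in $\mathcal K$ with $v_i(L)\ge\tau$. Let $\mathcal K-S$ be the list obtained by deleting the items of $S$ from the lots of $\mathcal K$.

**Definition 2.1.** Agent $i$ is *LWEF$c$ towards* agent $j$ if there is $S\subseteq A_j$ with $|S|\le c$ such that
$$\frac{\#_i(\mathcal L_i,\tau)}{w_i}\ \ge\ \frac{\#_i(\mathcal L_j-S,\tau)}{w_j}\qquad\text{for all }\tau>0. \tag{1}$$
The lot allocation is *LWEF$c$* if this holds for all $i\ne j$.

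For integer weights, we call $\mathcal L$ *standard* if each agent $i$ has exactly $w_i$ lots, and we write $W=\sum_i w_i$. In a standard allocation, (1) says that once $S$ is removed, a uniformly random lot of $i$ stochastically dominates a uniformly random lot of $j$ in $i$'s eyes.

**Definition 2.2.** A lot allocation is *lotwise EF1* if every nonempty lot $L$ contains an item $o$ such that $v_i(L\setminus\{o\})\le v_i(L')$ for every agent $i$ and every lot $L'$ of $i$.

The next proposition relates (1) to the existing notions.

**Proposition 2.3.** *Suppose that (1) holds. Then*
$$\frac1{w_i}\sum_{L\in\mathcal L_i}v_i(L)\ \ge\ \frac1{w_j}\sum_{L\in\mathcal L_j}v_i(L\setminus S).$$
*In particular, if $v_i$ is additive, then $v_i(A_i)/w_i\ge v_i(A_j\setminus S)/w_j$. Moreover, in a standard allocation:*

- *if $w_i=1$, then (1) holds exactly when $i$ prefers none of the $w_j$ lots in $\mathcal L_j-S$ to $A_i$;*
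- *if $w_j=1$, then (1) holds exactly when $i$ values each of her $w_i$ lots at least as much as $A_j\setminus S$.*

*Proof.* For the first claim, integrate (1) over $\tau$, using $\sum_{L\in\mathcal K}v_i(L)=\int_0^\infty\#_i(\mathcal K,\tau)\,d\tau$. In a standard allocation, both sides of (1) lie in $[0,1]$. If $w_i=1$, the left side is $1$ for $\tau\le v_i(A_i)$ and $0$ otherwise. If $w_j=1$, the right side is $1$ for $\tau\le v_i(A_j\setminus S)$ and $0$ otherwise. The two equivalences follow. ∎

LWEF1 is easy to achieve if there may be many lots, even for real weights. Let agent $i$ pick her favorite remaining single item at times $0,1/w_i,2/w_i,\dots$, and make every item a lot. This is the picking sequence of Chakraborty et al. [2021, Theorem 3.3]. If exactly $a$ of $i$'s items are worth at least $\tau$ to her, then no such item survives time $a/w_i$, so $j$ holds at most $1+aw_j/w_i$ of them. Deleting $i$'s favorite item from $A_j$ therefore gives (1).

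Singleton lots, however, ignore every interaction between items. The problem is to use as few lots as possible, so that agents evaluate large bundles as a whole.

## 3 LWEF1 and LWEF2 allocations

**Theorem 3.1.** *Suppose that the valuations are monotone and the weights are positive integers, $h$ of which exceed $1$. One can compute in polynomial time:*

*(a) a standard, lotwise EF1 and LWEF1 allocation that withholds at most $\max\{h-1,0\}$ items;*

*(b) a complete, standard, lotwise EF1 and LWEF2 allocation in which all agents are LWEF1 towards every agent outside a set of at most $\max\{h-1,0\}$ agents, each of weight above $1$.*

Empty lots are not listed in the output, so the running time is polynomial even when the weights are written in binary.

The proof maintains a collection of lots that looks as if it had been distributed by the weighted picking sequence. Every lot accounts for one unit of weight, so lots can be passed around a cycle even though whole bundles cannot. We always pass a lot to the *earliest* picker who wants it, which preserves the picking order.

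### 3.1 Ordered Allocations

Agent $i$ owns the *positions* $(i,0),\dots,(i,w_i-1)$, and position $(i,a)$ has *time* $t(i,a)=a/w_i$. We list all positions by increasing time, breaking ties by the agent's index. The word "first" always refers to this list. The *successor* of $(i,a)$ is $(i,a+1)$, if that position exists.

In a standard allocation, each position $x$ holds one lot $L_x$. We write $v_x$ for the valuation of the owner of $x$. Position $x$ *envies* a set $X$ if $v_x(X)>v_x(L_x)$, and $X$ is *unenvied* if no position envies it. Thus lotwise EF1 means that every nonempty lot becomes unenvied after some item is removed.

A standard allocation is *ordered* if it is lotwise EF1 and no position envies the lot of a position with a strictly later time. We first show that ordered allocations are LWEF1.

**Lemma 3.2.** *In a standard, lotwise EF1 allocation, agent $i$ is LWEF1 towards agent $j$ provided that*
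$$\#_i(\mathcal L_j,\tau)\ \le\ 1+\frac{w_j}{w_i}\,\#_i(\mathcal L_i,\tau)\qquad\text{for all }\tau>0. \tag{2}$$

*Proof.* Let $\theta$ be $i$'s value for her worst lot. For $\tau\le\theta$, the left side of (1) equals $1$, so (1) holds for every $S$.

Let $L$ be the lot of $j$ that $i$ values most. If $v_i(L)\le\theta$, take $S=\emptyset$; the right side of (1) is then $0$ for all $\tau>\theta$. Otherwise, choose $o\in L$ with $v_i(L\setminus\{o\})\le\theta$ and take $S=\{o\}$. For $\tau>v_i(L)$, the right side of (1) is $0$. For $\theta<\tau\le v_i(L)$, deleting $o$ lowers $\#_i(\mathcal L_j,\tau)$ by one, so (2) gives (1). ∎

**Lemma 3.3.** *In a standard allocation, suppose that no position of $i$ envies the lot of a position of $j$ with a strictly later time. Then (2) holds. Consequently, every ordered allocation is LWEF1.*

*Proof.* If all lots of $i$ are worth at least $\tau$ to her, the right side of (2) is $1+w_j$ and there is nothing to prove. Otherwise, let $(i,a)$ be her first position whose lot is worth less than $\tau$, so that $\#_i(\mathcal L_i,\tau)\ge a$. Every lot of $j$ at a time after $a/w_i$ is worth less than $\tau$ to $i$. At most $1+aw_j/w_i$ positions of $j$ have time at most $a/w_i$, which proves (2). The last claim follows from Lemma 3.2. ∎

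All of our updates are covered by the following lemma.

**Lemma 3.4.** *Let $\mathcal L$ be ordered. Replace the lots at some positions, keeping all lots disjoint. For a new lot $X$ placed at position $y$, consider the following conditions, evaluated in $\mathcal L$:*

- *(R1) $v_y(X)\ge v_y(L_y)$;*
- *(R2) $X$ is empty, or becomes unenvied after some item is removed;*
- *(R3) no position with time less than $t(y)$ envies $X$.*

*If all new lots satisfy (R1) and (R2), the result is lotwise EF1, and the only lots that can be envied from an earlier time are new lots violating (R3). In particular, if all new lots satisfy (R1)–(R3), the result is ordered.*

*Proof.* By (R1), no position loses value. Hence a set that a position did not envy before the replacement is not envied by it afterwards. Both claims follow. ∎

### 3.2 Weighted Envy Cycle Elimination

Fix an ordered allocation. A *source* is a position that has no successor and whose lot is unenvied. Each agent owns at most one source, and a source has time $0$ exactly when its owner has weight $1$.

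Suppose that every source $y$ is assigned a withheld item $g_y$. Each position $y$ then *offers* the set
$$X_y=\begin{cases}L_y\cup\{g_y\}&\text{if $y$ is a source,}\\ L_y&\text{otherwise.}\end{cases}$$
The *fallback* of a source is the source itself. The fallback of any other position is its successor, if it has one.

The *offer graph* has one arc out of each position $y$. This arc goes to the first position that either envies $X_y$ or is the fallback of $y$. Such a position exists, because a position without a fallback has an envied lot. Since every position has an outgoing arc, the graph contains a cycle, possibly a loop. To *rotate* a cycle is to place $X_y$ at $x$ for each of its arcs $y\to x$.

**Lemma 3.5.** *For every arc $y\to x$, placing $X_y$ at $x$ satisfies (R1)–(R3). If $y$ is not a source, then $t(x)\ge t(y)$.*

*Moreover, rotating a cycle whose sources are assigned distinct items yields an ordered allocation. If the cycle contains a source, the number of withheld items falls. Otherwise, the withheld set is unchanged, $\sum_x v_x(L_x)$ rises, and the number of pairs $(x,y)$ such that $x$ envies $L_y$ falls.*

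*Proof.* Condition (R1) is clear if $x$ envies $X_y$. It follows from monotonicity if $x=y$, and from orderedness if $x$ is the successor of $y$. Condition (R2) holds for an existing lot by lotwise EF1. It holds for $L_y\cup\{g_y\}$ because the lot of a source is unenvied. Condition (R3) holds because no position listed before $x$ envies $X_y$.

If $y$ is not a source, then $x$ is its successor or envies $L_y$. In both cases $t(x)\ge t(y)$.

The lots remain disjoint after the rotation, so the result is ordered by Lemma 3.4. Each source on the cycle allocates one more item. Suppose now that the cycle has no source. Not all of its arcs go to successors, since those arcs strictly increase time. The rotation therefore permutes the lots, makes no position worse off, and gives some position a lot that it envied. Hence the total value rises and the number of envious pairs falls. ∎

> **Algorithm 1: Weighted Envy Cycle Elimination**
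>
> Start with all lots empty. While some item is withheld:
>
> 1. If some source has time $0$, add a withheld item to its lot.
> 2. Otherwise, if there are more sources than withheld items, stop.
> 3. Otherwise, assign distinct withheld items to the sources and rotate a cycle of the offer graph.

*Proof of Theorem 3.1.* Suppose first that $W\ge m$. Let the first $m$ positions each pick a favorite remaining single item in turn, and leave all other lots empty. This allocation is complete and ordered, so it satisfies (a) and (b) by Lemma 3.3.

Now let $W<m$ and run Algorithm 1. The empty allocation is ordered. Step 1 preserves orderedness by Lemma 3.4, as (R3) is vacuous at time $0$. Step 3 preserves it by Lemma 3.5. At most $m$ iterations allocate an item. By Lemma 3.5, at most $W^2$ consecutive rotations allocate none. Each iteration needs $O(W^2)$ comparisons, so the running time is polynomial.

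The final allocation $\mathcal L$ is LWEF1 by Lemma 3.3. If it is incomplete, the algorithm stopped in Step 2. In that case all sources belong to distinct agents of weight above $1$, and they outnumber the withheld items. Hence at most $h-1$ items are withheld, which proves (a).

For (b), add the withheld items to the lots of distinct sources. This satisfies (R1) and (R2), so the result is lotwise EF1. Each agent $j$ gains at most one item, and deleting that item restores $\mathcal L_j$. No agent's own lots lose value. Thus every agent is LWEF2 towards the agents who gained an item, and LWEF1 towards all others. ∎

### 3.3 The Value of the Withheld Items

If we do not insist on polynomial time, the withheld items can also be made of little value.

**Proposition 3.6.** *Under the assumptions of Theorem 3.1, there is an allocation as in part (a) in which no agent prefers the set of all withheld items to any one of her lots.*

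*Proof.* Choose an ordered allocation that maximizes $\sum_x v_x(L_x)$ and, subject to that, the number of allocated items. Steps 1 and 3 of Algorithm 1 would each improve this objective. Hence neither applies, and at most $\max\{h-1,0\}$ items are withheld.

Suppose that the withheld set is envied, and let $X$ be an inclusion-minimal envied subset of it. Let $x_1$ be the first position that envies $X$. Placing $X$ at $x_1$ satisfies (R1)–(R3).

Starting at $x_1$, follow the arcs out of non-sources; these arcs do not depend on the items $g_y$. By Lemma 3.5 and optimality, they form no cycle. We therefore obtain a path $x_1\to\dots\to x_k$ that ends at a source. Place $X$ at $x_1$, move each $L_{x_\ell}$ with $\ell<k$ to $x_{\ell+1}$, and withhold $L_{x_k}$. By Lemmas 3.4 and 3.5, the result is ordered. Its total value is larger, a contradiction. ∎

## 4 Complete LWEF1 allocations for two agents

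For two agents, Algorithm 1 withholds at most one item. We show that this item can be allocated as well, although the result need no longer be ordered.

**Theorem 4.1.** *For two agents with monotone valuations and positive integer weights, a complete, standard, lotwise EF1 and LWEF1 allocation exists and can be computed in polynomial time.*

The obstacle is a cycle through both sources, which would need two copies of the last item. There are two natural ways to shorten such a cycle, and we prove that they cannot both fail.

*Proof.* As before, we may assume that $W<m$. Run Algorithm 1. If its output is incomplete, then one item $g$ is withheld and there are two sources $s_1$ and $s_2$, with $s_i$ owned by agent $i$.

Assign $g$ to both sources and find a cycle of the offer graph. If the cycle contains at most one source, rotate it and resume Algorithm 1. Each such rotation completes the allocation or lowers the number of envious pairs. After polynomially many steps, we therefore have either a complete ordered allocation, in which case we are done, or a cycle through both sources.

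**The tails.** Let $\{i,j\}=\{1,2\}$, and write the part of the cycle from $s_i$ to $s_j$ as
$$s_i=y_0\to y_1\to\dots\to y_k=s_j.$$
Let $r$ be the largest index such that $y_r$ belongs to $i$, and call $T_j=\{y_{r+1},\dots,y_k\}$ the *tail* of $j$.

Each position of $T_j\setminus\{s_j\}$ is a non-source whose arc leads to a position of the same agent. That arc cannot lead to an earlier time or past the successor, so it leads to the successor. Thus $T_j$ consists of all positions of $j$ from $y_{r+1}$ onwards.

Call $x\in T_j$ *blocking* if it envies the lot at the latest position of $i$ whose time is at most $t(x)$.

We claim that one of the two tails has no blocking position. Suppose instead that $x\in T_2$ and $x'\in T_1$ are both blocking. By symmetry, assume that $t(x)\le t(x')$. Let $y$ be the latest position of agent 2 with $t(y)\le t(x')$. Then $y$ is no earlier than $x$, so $y\in T_2$. Since $x'$ envies $L_y$, we have $y\neq s_2$, and so the arc out of $y$ leads to its successor. But $x'$ envies $L_y$ and has an earlier time than that successor. This contradicts the definition of the offer graph and proves the claim.

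**The final allocation.** Choose $i$ and $j$ so that $T_j$ has no blocking position, and let $Z=X_{y_r}$. Place $X_{y_\ell}$ at $y_{\ell+1}$ for $0\le\ell<r$, and place $Z$ at $s_i$. The resulting allocation $\mathcal L'$ is complete. We continue to write $L_x$ for the lots before this change.

The set $Z$ either contains $L_{s_i}$ or was the lot of an earlier position of $i$. Hence placing it at $s_i$ satisfies (R1) and (R2). All other placements follow arcs. By Lemmas 3.4 and 3.5, $\mathcal L'$ is lotwise EF1, and only the lot $Z$ at $s_i$ can be envied from an earlier time. By Lemmas 3.2 and 3.3, agent $i$ is LWEF1 towards $j$.

By Lemma 3.2, it remains to show that for every $\tau>0$,
$$\#_j(\mathcal L'_i,\tau)\le 1+\frac{w_i}{w_j}\,\#_j(\mathcal L'_j,\tau). \tag{3}$$
Call a lot *good* if $j$ values it at least $\tau$. If all lots of $j$ in $\mathcal L'$ are good, (3) is immediate. Otherwise, let $x=(j,a)$ be her first position whose lot in $\mathcal L'$ is not good, so that $\#_j(\mathcal L'_j,\tau)\ge a$.

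At most $1+aw_i/w_j$ positions of $i$ have time at most $t(x)$. Among her later positions, only $s_i$ can hold a good lot in $\mathcal L'$. Hence (3) holds unless $Z$ is good and $t(s_i)>t(x)$. In that case, it suffices to find a position of $i$ with time at most $t(x)$ whose lot in $\mathcal L'$ is not good.

Before the change, no position listed before $y_{r+1}$ envied $Z$. Since $Z$ is good, all positions of $j$ before $y_{r+1}$ held good lots, and by (R1) they still do. It follows that $x\in T_j$. In particular, the lot at $x$ is unchanged.

Let $y$ be the latest position of $i$ with $t(y)\le t(x)$. Since $x$ is not blocking,
$$v_j(L_y)\le v_j(L_x)<\tau.$$
We check that the lot at $y$ is also unchanged, that is, $y\notin\{y_0,\dots,y_r\}$.

- We have $y\ne y_0$, because $t(s_i)>t(x)$.
- If $r\ge1$, then $y\ne y_r$, because $L_{y_r}=Z$ is good.
- Suppose that $y=y_\ell$ with $1\le\ell<r$. Lemma 3.5 gives $t(y_\ell)\le t(y_r)\le t(y_{r+1})\le t(x)$. Then $y_r$ is a later position of $i$ with time at most $t(x)$, contrary to the choice of $y$.

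Thus $y$ holds a lot in $\mathcal L'$ that is not good, which proves (3). ∎

## 5 The number and choice of lots

Our results give each agent as many lots as her weight. We now show that fewer lots cannot work and that integrality cannot be dropped. Weights are *commensurable* if all their ratios are rational. Since Definition 2.1 is invariant under scaling the weights, we may then take them to be integers with greatest common divisor $1$.

**Theorem 5.1.** *Let $n\ge2$ and $c\ge1$, let the weights be positive reals, and let $v_i(S)=|S|$ for all $i$. Suppose that an LWEF$c$ allocation has a lot with more than $cn$ items. Then the weights are commensurable. Moreover, when they are scaled to integers with greatest common divisor $1$, each agent $i$ has at least $w_i$ nonempty lots.*

*Proof.* For a positive integer $k$, let $q_j(k)$ be the number of lots of $j$ with at least $k$ items. Deleting an item from a lot of size $s$ changes this count only at $k=s$. So for every pair $i\ne j$, the inequality $q_i(k)/w_i\ge q_j(k)/w_j$ fails for at most $c$ values of $k$.

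Apply this to the pairs $(1,2),(2,3),\dots,(n,1)$. For all but at most $cn$ values of $k$, the $n$ ratios $q_i(k)/w_i$ are equal. Choose such a value $k\le cn+1$. The common ratio $\lambda$ is positive, because some lot has at least $k$ items. Hence $w_i=q_i(k)/\lambda$ for all $i$, and the weights are commensurable.

If the weights are integers with greatest common divisor $1$, then $\lambda$ is an integer, since every $\lambda w_i$ is. Therefore $q_i(k)\ge w_i$. ∎

Together with Theorem 3.1(b) and the singleton allocation of Section 2, this gives a dichotomy.

**Corollary 5.2.** *Fix $n\ge2$, $c\ge2$ and the weights. Let $f(m)$ be the least number such that every instance with $m$ items and monotone valuations has a complete LWEF$c$ allocation with at most $f(m)$ nonempty lots.*

- *If the weights are integers with greatest common divisor $1$, then $f(m)=W$ for all $m>cn(W-1)$.*
- *If the weights are incommensurable, then $m/(cn)\le f(m)\le m$.*

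One might prefer a notion in which the lots are not part of the output, and are instead formed at random or chosen by the envious agent. The two most direct such notions are infeasible, even if agents only compare average values.

**Proposition 5.3.** *Let $w_1=1$ and $w_2=2$, with $v_1(S)=4^{|S|}-1$ and $v_2(S)=|S|$. Suppose that agents value agent 1's bundle as a whole, and agent 2's bundle by the expected average value of two lots, where each item joins either lot independently with probability $1/2$. If $m>25c$, no complete allocation is envy-free in this sense up to $c$ items. The same holds if each agent instead splits agent 2's bundle so as to maximize her average value for the two lots.*

*Proof.* Under any split, agent 2 requires $|A_2|/2\ge|A_1|-c$. A random lot drawn from $k$ items has expected value $(5/2)^k-1$ to agent 1, and her best split has at least this average value. She therefore requires $4^{|A_1|}\ge(5/2)^{|A_2|-c}$. Since $4^{0.6}<5/2$, this implies $|A_1|\ge0.6(|A_2|-c)$. The two requirements give $|A_2|\le16c$ and $|A_1|\le9c$, so $m\le 25c$. ∎

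## 6 Discussion and Future Work

Envy cycle elimination does extend to unequal integer entitlements, provided that it moves lots rather than bundles and respects the weighted picking order. For all monotone valuations, it reduces the loss from cloning, which is up to $w_j$ items towards agent $j$, to two items. It does so with the smallest possible number of lots and without giving up EF1 among the lots.

The main open question is whether a complete standard LWEF1 allocation always exists. We have proved this for two agents, and for any number of agents when at most one weight exceeds $1$. In general, our algorithm stops because a cycle may pass through more sources than there are items left.

Two further directions seem worthwhile. First, Theorem 5.1 uses the ordinal form of Definition 2.1. It does not rule out a bounded number of lots for real weights under the weaker averaged inequality of Proposition 2.3. Second, we have made no claim about Pareto optimality or about chores, and it would be interesting to know what lots can offer there.
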